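# On the Sample Complexity of Lipschitz Functions Averaged over Small Deformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance to a finite group multiplies the effective sample size by about the order of the group. Bietti, Venturi and Bruna obtained a similar gain for targets averaged over a set $\Phi_2$ of small deformations of $d$ pixels, a set of size $e^{\Theta(d)}$. We ask what one such averaging is worth for a bounded Lipschitz function, and find that the size of the set does not give the answer. We determine the logarithm of the minimax sample complexity at fixed accuracy up to constant factors, jointly in the dimension and the Lipschitz constant. At a smoothness level where every permutation group no larger than $\Phi_2$ requires $e^{\Theta(d)}$ samples, one averaging over $\Phi_2$ lowers this number to $\exp\Theta(d^{3/4}\log^{1/4}d)$. For rougher targets the gain is $\sqrt{d!}\,e^{O(d)}$, far more than the number of deformations. The results extend to repeated averaging and to a general class of local smoothing operators.

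## 1 Introduction

Lipschitz regression is the standard illustration of the curse of dimensionality. A bounded function of $d$ pixels, whose gradient has entries of order one, generally cannot be learned from fewer than exponentially many examples. Targets defined on signals are expected to have more structure, and in particular to react little when the signal is slightly deformed.

Bietti, Venturi and Bruna [3] proposed a simple model of this property. Given a set $G$ of permutations of the pixels, they call a target *geometrically stable* if it has the form
$$f=S_Gg,\qquad S_Gg(x)=\frac1{|G|}\sum_{\sigma\in G}g(\sigma\cdot x).$$
Their main example that is not a group is a set $\Phi_2$ of discrete small deformations. For kernel ridge regression in fixed dimension, they bound the asymptotic gain in sample complexity from below by a quantity that is exponential in $d$ and at most $|\Phi_2|$.

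For a group, $S_G$ is a projection, so averaging twice is the same as averaging once. For $\Phi_2$ it is one step of a random walk on all permutations. This suggests a question: *if $g$ is only Lipschitz, is the benefit of a single step limited by the number of permutations available in that step?* We show that it is not. Our contributions are as follows.

- We find the order of the logarithm of the minimax sample complexity for all large dimensions and Lipschitz constants. It is governed by the distance over which pixels move (Section 3).
- We prove a trace inequality that counts functions with low sensitivity to swaps of neighboring pixels. It also shows that $S_{\Phi_2}$ has $\exp\Theta((kd)^{2/5})$ large eigenvalues on spherical harmonics of degree at most $k$, for $d^{2/3}\le k\le d^{3/2}$ (Section 4).
- We obtain matching lower bounds, valid for all estimators, from three explicit stable kernels (Section 5).

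The mechanism is that a random deformation performs many local swaps in parallel. A function that survives the averaging must therefore have bounded *total* sensitivity to all $d$ swaps, which forces approximate symmetry over long blocks. All proofs are in the appendix.

**Related work.** Deformation stability of specific representations is studied in [9, 2]. Gains from group invariance are quantified in [10] at polynomial sample sizes, and in [3, 12] in fixed dimension. The works [13, 14] show that a small random subset of a group can replace the whole group. They use a dimension-free spectral gap, which local permutations lack. Bizeul and Klartag [4] obtain minimax rates for Lipschitz functions in high dimension without a geometric prior. We share their use of projection estimators, semigroup smoothing and entropy lower bounds.

For two-letter alphabets, our trace inequality is a non-sharp form of the spin-wave bound for the ferromagnetic Heisenberg chain, whose sharp form is in [11]. We need a bound that is uniform over weighted alphabets of any size. Its single-scale ingredient is the classical comparison with random transpositions [6, 5]; see [1] for recent bounds of this type on general graphs. We know of no earlier matching bounds for the deformation model of [3].

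## 2 Preliminaries

**Learning problem.** Inputs follow the uniform measure $\tau$ on $\mathbb S=\sqrt d\,\mathbb S^{d-1}$, so pixels are of order one. Labels are $y=f(x)+\mathcal N(0,1)$. Pixels are indexed by $\mathbb Z_d$, and a permutation $\sigma\in\mathcal S_d$ acts by $(\sigma\cdot x)_u=x_{\sigma^{-1}(u)}$. We write $U_\sigma f(x)=f(\sigma\cdot x)$. A random permutation $\sigma$ defines a smoothing operator $S=\mathbb E\,U_\sigma$ and a class
$$\mathcal F(S,L)=\{Sg\ :\ g:\mathbb S\to[-1,1]\text{ is $L$-Lipschitz for the Euclidean distance}\}.$$
For a fixed accuracy $\delta>0$, let $n(S,L)$ be the least $n\ge1$ such that some estimator based on $n$ independent samples satisfies
$$\sup_{f\in\mathcal F(S,L)}\mathbb E\|\hat f-f\|^2_{L^2(\tau)}\le\delta .$$
A useful reference scale is $L=\sqrt d$, which covers functions that are $1$-Lipschitz in each pixel.

**Small deformations.** The set $\Phi_2$ consists of the permutations of $\mathbb Z_d$ induced by bijections $\sigma$ of $\mathbb Z$ with $\sigma(u+d)=\sigma(u)+d$ and
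$$|\sigma(u)-\sigma(u')-(u-u')|\le2|u-u'|.$$
We thus read the definition in [3] as describing maps that wind once around the circle. This is needed for the property $\Phi_2^{-1}=\Phi_2$ stated there, since otherwise $u\mapsto2u$ is a counterexample for odd $d\ge7$.

**Local smoothing operators.** Let $s_u$ be the transposition of $u$ and $u+1$, and define
$$H=\sum_{u\in\mathbb Z_d}(I-U_{s_u}),\qquad\text{so that}\qquad\langle f,Hf\rangle=\frac12\sum_u\|f-U_{s_u}f\|^2.$$
The following conditions, with a constant $a\ge1$, express that $S$ moves pixels over a distance $w\in[1,\sqrt d]$.

- **(A1)** *Displacement.* We have $\sigma=\theta\rho$, where $\theta$ is a random translation and $\rho(u)=u+\Delta_u \bmod d$, for random integers with $\mathbb E\Delta_u=0$ and $\mathbb E\Delta_u^2\le aw^2$.
- **(A2)** *Smoothing.* For all $g\in L^2(\tau)$, we have $\langle Sg,HSg\rangle\le aw^{-2}\|g\|^2$.

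**Lemma 1 (Deformations are local).** *Let $d\ge5$. Then $|\Phi_2|\le d2^d$ and $S_{\Phi_2}$ is self-adjoint. For every integer $1\le t\le d$, the operator $S_{\Phi_2}^t$ satisfies (A1–2) with $w=\sqrt t$ and $a=110$.*

Note that (A2) bounds a sum of $d$ sensitivities by a constant. Below, the constants $c,C>0$ depend only on $a$ and, in upper bounds on $n(S,L)$, on $\delta$. The same applies to $\asymp$, $O$ and $\Theta$.

## 3 Sample Complexity under Local Smoothing

Put $D=d/w$ and $\Lambda=\log(edw/L)$, and define
$$
J=\begin{cases}
L^2\log(eD/L^3), & L\le D^{1/3},\\[2pt]
\min\big\{(DL^2)^{2/5},\ (DL)^{1/2}\Lambda^{1/4}\big\}, & D^{1/3}\le L\le dw,\\[2pt]
d\log\big(eL/(dw)\big), & L\ge dw.
\end{cases}
$$
The expressions agree at the endpoints. We call the three ranges *smooth*, *intermediate* and *rough*.

**Theorem 2 (Minimax sample complexity).** *There are $\delta_0,L_0,d_0>0$, depending only on $a$, with the following property. If (A1–2) hold, $\delta\le\delta_0$, $L\ge L_0$ and $d\ge d_0$, then*
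$$\log n(S,L)\asymp J.$$
*If moreover $dw\le L\le e^d$, then*
$$\log n(S,L)=d\log\frac L{dw}+O(d).$$

The upper bounds use only (A2). They also hold for the larger class of $L$-Lipschitz functions $f:\mathbb S\to[-1,1]$ with $f=Sg$ for some $\|g\|_{L^2(\tau)}\le1$. The lower bounds use only (A1).

We compare this with groups, including the trivial group.

**Proposition 3 (Groups).** *For small enough $\delta$, large enough $d$, every subgroup $G$ of $\mathcal S_d$, and $\sqrt d\le L\le e^d$,*
$$d\log\frac L{\sqrt d}-\log|G|-Cd\ \le\ \log n(S_G,L)\ \le\ d\log\frac L{\sqrt d}+Cd .$$

**Example 4 (Stretched-exponential complexity).** Let $L=C_0\sqrt d$ for a large constant $C_0$. Every permutation group with $|G|\le|\Phi_2|$ requires $e^{\Theta(d)}$ samples, whereas
$$n(S_{\Phi_2},L)=\exp\Theta\big(d^{3/4}\log^{1/4}d\big).$$
More generally, for $L=d^s$ with fixed $1/3<s<1$, the logarithm of $n(S_{\Phi_2},L)$ has order $d^{(1+s)/2}\log^{1/4}d$. One averaging thus postpones exponential complexity from $L\asymp\sqrt d$ to $L\asymp d$. For $s>1/2$, a group achieving subexponential complexity needs at least $d^{(s-1/2)d}e^{-O(d)}$ elements.

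**Example 5 (A gain larger than the set).** For $d\le L\le e^d$,
$$\frac{n(I,L)}{n(S_{\Phi_2},L)}=\sqrt{d!}\;e^{O(d)},\qquad\text{although}\qquad|\Phi_2|\le d2^d.$$

**Example 6 (Repeated averaging).** For $t\le d$ and $d\sqrt t\le L\le e^d$, the gain from $S_{\Phi_2}^t$ is $(td)^{d/2}e^{O(d)}$. It reaches $d!\,e^{O(d)}$ at $t=d$. On a logarithmic scale, the first averaging provides half of this.

**Origin of the exponent.** Informally, a learner with $e^J$ samples resolves the position of a pixel to within $w\sqrt J$ and its value to within $\sqrt J/L$. It therefore works with local histograms having $DL/J$ cells in total. Equating this number with $J$ gives $J=\sqrt{DL}$. The logarithmic factor arises because the relevant pixel values fill an interval of length about $\sqrt\Lambda$.

**Comparison to [3].** Section 5 of [3] fixes $d$, lets $n\to\infty$, and assumes $f=S_G^rT^rg$, where $T$ is a kernel operator with eigenvalue decay $m^{-\alpha}$ for some $\alpha>1$. This ties the amount of averaging to the amount of smoothness. A single averaging of a function with one derivative would correspond to $r=1$ and $\alpha=1/(d-1)$. That case lies outside their range, so Example 5 does not conflict with their bounds.

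## 4 Counting Stable Functions

**A trace inequality.** Let permutations, and hence $H$, act on $\ell^2(\mathbb N_0)^{\otimes d}$ by permuting the factors. For a summable sequence $y=(y_j)_{j\ge1}$ in $[0,1)$, put
$$Y=\operatorname{diag}(1,y_1,y_2,\dots),\qquad Z(y)=\prod_{j\ge1}(1-y_j)^{-1}.$$

**Lemma 7 (Trace inequality).** *For every real $1\le b\le d$,*
$$\operatorname{Tr}\big(e^{-8b^2H}Y^{\otimes d}\big)\le Z(y)^{8d/b}.$$

The weighted number of symmetric tensors on one block is at most $Z(y)$. So $e^{-8b^2H}$ reduces dimension about as much as exact symmetry within blocks of length of order $b$.

**From traces to estimators.** We project onto joint low-energy eigenfunctions of $H$ and of a second operator that measures smoothness. The latter includes a confining potential, which uses the boundedness of the target to discard functions concentrated on rare pixel values.

**Lemma 8 (Projection estimator).** *Assume (A2) and $d\ge4$. There are numbers $e_j\ge j$, $j\geq1$, such that for all $\beta>0$ and $b\ge0$,*
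$$\log n(S,L)\le C\Big(1+\beta L^2+\frac{b^2}{w^2}\Big)+\log\operatorname{Tr}\big(e^{-8b^2H}Y_\beta^{\otimes d}\big),\tag{1}$$
*where $Y_\beta$ corresponds to $y_j=e^{-\beta e_j}$. For $b=0$, (A2) is not needed. The quantity $q(\beta)=\log Z(y)$ satisfies $q(\beta)\le Ce^{-\beta}$ for $\beta\ge1$, and for all $\beta>0$,*
$$q(\beta)\le C\min\Big\{\frac1\beta,\ \frac1{\sqrt\beta}\log^{1/2}\Big(e+\frac d{\beta L^2}\Big)\Big\}.\tag{2}$$

**Eigenvalues on spherical harmonics.** Finer estimates on the eigenvalues of $S_G$ are left open in [3]. Lemma 7 leads to the following one.

**Proposition 9 (Large eigenvalues of $S_{\Phi_2}$).** *Let $N_d(k)$ be the number of eigenvalues of $S_{\Phi_2}$ of absolute value at least $1/2$ on spherical harmonics of degree at most $k$. For large $d$ and $d^{2/3}\le k\le d^{3/2}$,*
$$\log N_d(k)\asymp(kd)^{2/5}.$$

At $L\asymp\sqrt d$, the usual approximation bound calls for degree $k\asymp d$. Counting harmonics therefore gives $d^{4/5}$ in the exponent. The confining potential improves this to the optimal $d^{3/4}\log^{1/4}d$.

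## 5 Lower Bounds from Stable Kernels

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $z,\xi\sim\gamma$ be independent of each other and of $\sigma$. For $L\ge1$, put
$$z'=\sqrt{1-L^{-2}}\,z+L^{-1}\xi.$$
Learning is hard whenever some kernel regards $z$ and $\sigma\cdot z'$ as close, but independent inputs as far apart.

**Lemma 10 (Kernel criterion).** *Let $K\ge0$ be a continuous positive semidefinite kernel on $\mathbb R^d$ with $K(x,x)=1$. Suppose that*
$$\mathbb E\,K(z,\sigma\cdot z')\ge c_0>0,\qquad\sup_x\mathbb E\,K(x,z)\le\lambda.\tag{3}$$
*Then $n(S,L)\ge c/(\lambda L)$ for $\delta\le\delta_0$ and $d\ge d_0$, where $c,\delta_0,d_0$ depend only on $c_0$.*

**Proposition 11 (Three stable kernels).** *Assume (A1), and let $d$ and $L$ be large enough in terms of $a$. There is a kernel as in Lemma 10, with $c_0$ depending only on $a$, and with*

1. *$\lambda=e^{-cJ}$ in the smooth range;*
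2. *$\lambda=de^{-cJ}$ in the intermediate range;*
3. *$\lambda=d\,(Cdw/L)^d$ in the rough range.*

The first kernel compares low-frequency power spectra, and the second compares pooled local histograms. The third averages over a spatial random permutation (see, e.g., [8]) that moves pixels by about $w\sqrt d$.

## 6 Discussion and Conclusion

For Lipschitz targets, the value of averaging over small deformations is set by the distance over which they mix pixels. One averaging over $\Phi_2$ can replace exponential sample complexity by a stretched exponential, and can be worth as much as invariance to a group of order $\sqrt{d!}\,e^{O(d)}$.

Our bounds concern a fixed small accuracy, and they do not identify the constant in front of $J$ outside the rough range. We have verified (A1–2) for $\Phi_2$ and its powers, but not for the larger sets $\Phi_\varepsilon$ of [3]. It also remains open whether ridge regression with an averaged dot-product kernel attains the optimal exponent.

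## References

[1] G. Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151, 2026.

[2] A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.

[3] A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under invariance and geometric stability. *NeurIPS*, 2021. arXiv:2106.07148.

[4] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

[5] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 1993.

[6] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

[7] W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.

[8] Y. V. Fyodorov and S. Muirhead. The band structure of a model of spatial random permutation. arXiv:1807.05910, 2018.

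[9] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.*, 2012.

[10] S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.

[11] M. Napiórkowski and R. Seiringer. Free energy asymptotics of the quantum Heisenberg spin chain. arXiv:1912.01967, 2019.

[12] B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

[13] B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.

[14] B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

[15] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

---

# Appendix

Appendices A, B and C prove the results of Sections 2, 4 and 5. Appendix D combines them to prove those of Section 3.

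## A Proofs for Section 2

### A.1 Proof of Lemma 1 (deformations are local)

**Step 1: structure of $\Phi_2$.** The defining inequality is equivalent to $\sigma(u+1)-\sigma(u)\in\{-1,1,2,3\}$ for all $u$. Set $c_u=0$ if this step is $-1$, and $c_u=1$ otherwise. Cutting $\mathbb Z$ between $u$ and $u+1$ whenever $c_u=1$ gives finite runs, each mapped decreasingly onto an interval.

The images are disjoint, and each contains a point above the minimum of the preceding one. They are therefore in increasing order, and adjacent by surjectivity. Hence $\sigma=\theta\rho$, where $\theta$ is a translation and $\rho$ reverses each run.

The step between runs of lengths $\ell$ and $\ell'$ is $\ell+\ell'-1$, so the only constraint is $\ell+\ell'\le4$. Equivalently, any four consecutive bits $c_u$ include at least two ones. Call such patterns in $\{0,1\}^{\mathbb Z_d}$ *admissible*. Changing a zero to a one preserves admissibility.

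For $d\ge5$ the steps are determined by their residues, so $\Phi_2$ is in bijection with pairs of a translation and an admissible pattern. This gives $|\Phi_2|\le d2^d$ and
$$S_{\Phi_2}=S_0P=PS_0,$$
where $P$ averages over translations and $S_0=\mathbb E\,U_\rho$ for a uniform admissible pattern. The two commute because the law of the pattern is shift invariant. Each $\rho$ is an involution, so $S_0$ is self-adjoint.

**Step 2: displacement.** A reversal moves each pixel by at most $2$, and the displacement has mean zero by reflection symmetry. Under $t$ independent reversals, the displacement is a sum of $t$ martingale differences. Its variance is at most $4t$. Since $S_{\Phi_2}^t=S_0^tP$, this proves (A1).

**Step 3: smoothing.** Let $X\subset\mathbb Z_d$ have pairwise distances at least $5$, and put $H_X=\sum_{u\in X}(I-U_{s_u})$. Let $F$ be the random set of $u\in X$ with $c_{u\pm1}=c_{u\pm2}=1$.

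Given all other bits, these four bits are all ones with probability at least $1/16$. The quadruples for different $u$ are disjoint, so
$$\mathbb P(F\cap X'=\emptyset)\le(15/16)^{|X'|}\qquad\text{for all }X'\subset X.$$

The set $F$ does not depend on the bits in $X$, and flipping $c_u$ for $u\in F$ preserves admissibility. Given $F$ and the bits outside $F$, the bits in $F$ are thus independent and uniform. Each decides whether $\rho$ swaps $u,u+1$ or fixes both. The conditional expectation of $U_\rho$ is therefore a unitary operator times the projection $\Pi_F=\prod_{u\in F}(I+U_{s_u})/2$. By Jensen's inequality,
$$\|S_0f\|^2\le\langle f,\mathbb E\,\Pi_Ff\rangle.$$

Consider the joint eigenspace of the $U_{s_u}$, $u\in X$, on which $U_{s_u}=-1$ exactly for $u\in X'$. There $H_X=2|X'|$ and $\mathbb E\,\Pi_F=\mathbb P(F\cap X'=\emptyset)$. Hence $S_0^2\preceq e^{-H_X/32}$.

Add $\epsilon I$ to both sides, use operator monotonicity of the logarithm, and let $\epsilon\to0$. All these operators have finite spectrum. Greedy coloring partitions $\mathbb Z_d$ into at most nine sets $X$, and summing over them gives
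$$\langle f,Hf\rangle\le288\,\langle f,-\log(S_0^2)f\rangle\qquad\text{for }f\text{ in the range of }S_0.\tag{4}$$
This holds in every unitary representation of $\mathcal S_d$. Taking $f=S_0^tPg$ and using $\sup_{0<s\le1}s^t\log(1/s)=1/(et)$ proves (A2). ∎

## B Proofs for Section 4 (Counting Stable Functions)

### B.1 Proof of Lemma 7 (trace inequality)

The tensor space splits into finite-dimensional subspaces, each spanned by the words with a given multiset of letters. Permutations preserve these subspaces, and $Y^{\otimes d}$ is a nonnegative scalar on each. Consequently the trace can only increase when $8b^2H$ is replaced by a smaller self-adjoint element of the group algebra. By monotone convergence we may also assume that the alphabet is finite.

It suffices to prove the bound with exponent $4d/b$ when $b=2^\kappa$ for an integer $\kappa\ge0$. For a partition $\lambda$, let $\bar\lambda$ be $\lambda$ with its first row removed.

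**Step 1: one block.** Let $B\subset\{1,\dots,d\}$ be an interval of length $\ell$, and let $H_B$ collect the terms of $H$ for neighboring pairs $u,u+1$ in this interval. Let $D_B$ act as the scalar $|\bar\lambda|=\ell-\lambda_1$ on the $\lambda$-isotypic component for $\mathcal S_B$.

On that component, the sum of all transpositions acts as the content sum $\sum_{(i,j)\in\lambda}(j-i)$ [6]. This is at most $\sum_i\binom{\lambda_i}2\le\ell(\lambda_1-1)/2$. Thus
$$\sum_{u<v\in B}(I-U_{(uv)})\succeq\frac\ell2D_B.$$
Each $(uv)$ is a product of fewer than $2\ell$ adjacent transpositions, none used more than twice. Telescoping and Cauchy–Schwarz give $I-U_{(uv)}\preceq4\ell H_B$, as in [5]. Therefore $D_B\preceq4\ell^2H_B$.

**Step 2: all scales.** For $0\le k\le\kappa$, let $\mathcal B_k$ be the partition of $\{1,\dots,d\}$ into consecutive intervals of length $2^k$, the last possibly shorter. Then $|\mathcal B_k|\le2d/2^k$. With $t_k=2^{\kappa-k}$,
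$$\mathcal D:=\sum_{k=1}^\kappa t_k\sum_{B\in\mathcal B_k}D_B\ \preceq\ \sum_{k=1}^\kappa4\cdot4^kt_k\,H\ \preceq\ 8b^2H.$$
The $D_B$ commute, since blocks are nested or disjoint and $D_B$ is central for $\mathcal S_B$. It remains to bound $\operatorname{Tr}(e^{-\mathcal D}Y^{\otimes d})$.

**Step 3: two inequalities for Schur functions.** With $c^\lambda_{\mu\nu}$ the Littlewood–Richardson coefficients, we claim that
$$s_\lambda(1,y)\le Z(y)\,s_{\bar\lambda}(y),\qquad\sum_\lambda c^\lambda_{\mu\nu}\,s_{\bar\lambda}(y)\le Z(y)\,s_{\bar\mu}(y)\,s_{\bar\nu}(y).\tag{5}$$
Use semistandard tableaux in the letters $0,1,2,\dots$, where $0$ has weight one. The first row of a tableau has total weight at most $Z(y)$ when summed over its possible fillings, and the other rows contain no zero. This proves the first inequality.

Call a tableau *reduced* if its first row consists of zeros. The reduced tableaux of shape $\lambda$ have total weight $s_{\bar\lambda}(y)$. We use two standard facts about the product of tableaux [7, Chapters 3 and 5]:

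- Each tableau of shape $\lambda$ has exactly $c^\lambda_{\mu\nu}$ factorizations $T\cdot T'$ with shapes $\mu,\nu$.
- The first row of $T\cdot T'$ is as long as the longest weakly increasing subsequence of the concatenated reading words.

The zeros of $T$, followed by the first row of $T'$, form such a subsequence. If $T\cdot T'$ is reduced, its first row has length equal to the total number of zeros. Then $T'$ has at least $\nu_1$ zeros, so it is reduced too. The second sum in (5) is thus at most $s_\mu(1,y)s_{\bar\nu}(y)$, and the first inequality completes the claim.

**Step 4: recursion.** We regard blocks as labeled by their level. A block $B\in\mathcal B_k$ has children $B',B''$ at level $k-1$, the second possibly empty. Define $M_B=e^{-t_kD_B}(M_{B'}\otimes M_{B''})$, with $M_B=I$ for level-zero and empty blocks.

By Schur–Weyl duality and the Littlewood–Richardson rule,
$$\operatorname{Tr}(M_BY^{\otimes B})=\sum_\lambda a_B(\lambda)s_\lambda(1,y),\qquad a_B(\lambda)=e^{-t_k|\bar\lambda|}\sum_{\mu,\nu}c^\lambda_{\mu\nu}\,a_{B'}(\mu)\,a_{B''}(\nu),$$
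where $a_B(\lambda)\ge0$ is the trace of $M_B$ on the multiplicity space of the general linear representation $\lambda$.

Put $G_B=\sum_\lambda a_B(\lambda)s_{\bar\lambda}(y)$, which equals one for level-zero and empty blocks. Homogeneity of $s_{\bar\lambda}$, together with (5) at the point $e^{-t_k}y$, gives
$$G_B\le Z(e^{-t_k}y)\,G_{B'}G_{B''}.$$
Convexity gives $\log Z(ry)\le r\log Z(y)$ for $r\in[0,1]$. Applying the first inequality of (5) to each top-level block, we obtain
$$\log\operatorname{Tr}(e^{-\mathcal D}Y^{\otimes d})\le\Big(|\mathcal B_\kappa|+\sum_{k=1}^\kappa|\mathcal B_k|e^{-t_k}\Big)\log Z(y)\le\frac{2d}b\Big(1+\sum_{i\ge0}2^ie^{-2^i}\Big)\log Z(y).$$
The last sum is less than one. ∎

### B.2 Proof of Lemma 8 (projection estimator)

**Step 1: one pixel.** Let $\gamma_1$ be the standard Gaussian measure on $\mathbb R$, and put $W(s)=(L^2/d)e^{s^2/4}$. Let $A_1$ be the operator on $L^2(\gamma_1)$ with quadratic form $\int(\psi'^2+W\psi^2)\,d\gamma_1$. This dominates the Ornstein–Uhlenbeck form, so $A_1$ has discrete spectrum $e_0\le e_1\le\cdots$ with $e_j\ge j$.

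Let $N(t)=\#\{j\ge1:e_j\le t\}$ and $R_t=2\log^{1/2}(e+2td/L^2)$. We claim that
$$N(t)\le\min\{t,\ 4R_t\sqrt t\}.\tag{6}$$
Only the second bound for $t\ge1$ needs proof. Divide $[-R_t,R_t]$ into at most $4R_t\sqrt t$ intervals of length $h\le(2t)^{-1/2}$. Suppose that $\psi$ has zero $\gamma_1$-mean on such an interval $I$. Writing the variance as a double integral and using Cauchy–Schwarz,
$$\int_I\psi^2d\gamma_1\le h\int_I\psi'(s)^2\,\frac{\gamma_1(I_{<s})\gamma_1(I_{>s})}{\gamma_1(I)}\,ds\le h^2\int_I\psi'^2d\gamma_1.$$
For the last step, unimodality shows that one of the two masses in the numerator is at most $h$ times the density at $s$.

Outside $[-R_t,R_t]$ we have $W\ge2t$. The form is therefore at least $2t\|\psi\|^2$ on a subspace of codimension at most $4R_t\sqrt t$, and (6) follows by the min–max principle.

Now (2) follows from (6) and the identity
$$q(\beta)=\int_0^\infty\frac{N(s/\beta)}{e^s-1}\,ds,$$
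using $R_{s/\beta}^2\le4\log(1+2s)+4\log(e+d/(\beta L^2))$. The bound for $\beta\ge1$ follows from $e_j\ge j$.

**Step 2: approximation.** Extend $f\in\mathcal F(S,L)$ by $\tilde f(z)=f(\sqrt d\,z/|z|)$. Then $|\tilde f|\le1$ and
$$\int|\nabla\tilde f|^2d\gamma\le L^2\,\mathbb E\frac d{|z|^2}\le2L^2.$$
Let $A$ be the sum of the copies of $A_1$ acting on the $d$ coordinates. Since $\int W\,d\gamma_1=\sqrt2L^2/d$, the quadratic form of $A$ at $\tilde f$ is at most $4L^2$. By (A2), that of $H$ is at most $a/w^2$.

The operators $A$ and $H$ commute. Let $V$ be their joint spectral subspace on which $A\le16L^2/\delta$ and $H\le4a/(w^2\delta)$. Markov's inequality gives $\operatorname{dist}(\tilde f,V)^2\le\delta/2$. Moreover,
$$\dim V\le\exp\Big(\frac{16\beta L^2}\delta+\frac{32ab^2}{w^2\delta}\Big)\operatorname{Tr}\big(e^{-8b^2H}e^{-\beta A}\big).$$
Replacing $e^{-\beta e_0}$ by one bounds this trace by the one in (1), which is at least one. When $b=0$ we simply omit the condition on $H$.

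**Step 3: estimation.** Rescale the inputs to independent $\chi_d$-distributed radii. This produces samples $(z_i,y_i)$ with $z_i\sim\gamma$ and regression function $\tilde f$. For an orthonormal basis $(v_k)$ of $V$, take
$$\hat f=\sum_k\Big(\frac1n\sum_{i=1}^ny_iv_k(z_i)\Big)v_k.$$
Since $\mathbb E[y^2\mid z]\le2$, the risk is at most $\delta/2+2\dim V/n$. Averaging $\hat f$ over the radius of its argument and over the auxiliary radii gives an estimator on $\mathbb S$ with no larger risk. Any $n\ge4\dim V/\delta$ therefore suffices. ∎

### B.3 Proof of Proposition 9 (large eigenvalues)

We work with polynomials on $\mathbb R^d$ of degree at most $k$, and declare the monomials orthonormal. This space contains between $1$ and $k+1$ copies of each space of harmonics of degree at most $k$, so the two counts differ by a negligible factor. In this proof $J=(kd)^{2/5}$, and the assumptions give $J\le\min(k,d)$.

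**Upper bound.** For $s\ge1$, let $m(s)$ count the eigenvalues of $S_{\Phi_2}$ of absolute value at least $2^{-s}$. Their eigenvectors are eigenvectors of $S_0$ with the same eigenvalues. By (4) and the min–max principle, $H$ has at least $m(s)$ eigenvalues not exceeding $400s$.

Identify monomials with words of exponents. Apply Lemma 7 with $b=\sqrt J$ and $y_j=e^{-jJ/k}$, for which $\log Z(y)\le\pi^2k/(6J)$. We obtain
$$\log m(s)\le3200\,sJ+J+Cdk/J^{3/2}\le C_1sJ.$$

**Lower bound.** Take $t=\lceil C_2J\rceil$ with $C_2$ large. Eigenvalues of absolute value below $1/2$ contribute at most $\sum_{s\ge1}m(s+1)4^{-ts}\le1$ to $\operatorname{Tr}S_{\Phi_2}^{2t}$. Permutation matrices have nonnegative traces, so
$$m(1)+1\ge\operatorname{Tr}(S_0^{2t}P)\ge d^{-1}\operatorname{Tr}S_0^{2t}.$$

Let $\pi_t$ be a product of $t$ independent random reversals $\rho$, and let $\mathbf u$ be a tuple of $j$ distinct pixels. Each displacement has variance at most $4t$, and hence Shannon entropy at most $\log(C\sqrt t)$. Symmetry of the walk, Jensen's inequality and subadditivity of entropy give
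$$\mathbb P(\pi_{2t}\mathbf u=\mathbf u)=\sum_{\mathbf v}\mathbb P(\pi_t\mathbf u=\mathbf v)^2\ge e^{-\operatorname{Ent}(\pi_t\mathbf u)}\ge(C\sqrt t)^{-j}.$$
There are $\binom dj\binom kj$ monomials involving exactly $j$ variables. Therefore
$$\operatorname{Tr}S_0^{2t}\ge\Big(\frac{dk}{Cj^2\sqrt t}\Big)^j\ge e^j$$
for $j=\lfloor cJ\rfloor$ with $c$ small. Since $J\ge d^{2/3}$, the polynomial factors are negligible. ∎

## C Proofs for Section 5 (Lower Bounds from Stable Kernels)

### C.1 Proof of Lemma 10 (kernel criterion)

We combine a Sudakov-type argument with Fano's inequality [15]. Let $\mathcal G$ be the class of functions $Sg$ with $g:\mathbb R^d\to[-1,1]$ being $L$-Lipschitz.

Let $X$ be a measurable centered Gaussian field with covariance $K$, and put $g_X(z)=\mathbb E_\xi\operatorname{sign}X(z')$. Differentiating the Gaussian density shows that $|\nabla g_X|\le L$, so $Sg_X\in\mathcal G$. Since $\mathbb E[X(x)\operatorname{sign}X(y)]=\sqrt{2/\pi}\,K(x,y)$,
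$$\mathbb E\langle X,Sg_X\rangle_{L^2(\gamma)}=\sqrt{2/\pi}\;\mathbb E\,K(z,\sigma\cdot z')\ge3c_0/4.\tag{7}$$

Put $\epsilon=c_0/16$, and let $\mathcal P$ be a maximal $\epsilon$-separated subset of $\mathcal F(S,L)$ in $L^2(\tau)$. Since $\mathbb E(|z|-\sqrt d)^2\le2$, the annulus $\big||z|-\sqrt d\big|\le2/\epsilon$ has probability at least $1-\epsilon^2$. Cut it into $m=\lceil4L/\epsilon^2\rceil$ shells of thickness at most $\epsilon/L$.

For large $d$, every radius $r$ in the annulus lies in $(0,2\sqrt d]$. Thus $x\mapsto f(rx/\sqrt d)/2$ belongs to $\mathcal F(S,L)$ for each $f\in\mathcal G$. On each shell, $f$ is then within conditional $L^2$ distance $3\epsilon$ of twice the radial extension of an element of $\mathcal P$. Approximating by zero outside the annulus, we obtain a $4\epsilon$-net of $\mathcal G$ with at most $|\mathcal P|^m$ elements, all bounded by $2$.

By Schur's test, the integral operator of $K$ has norm at most $\lambda$. So $\langle X,\phi\rangle$ has variance at most $4\lambda$ for each $\phi$ in the net. As $\mathbb E\|X\|_{L^2(\gamma)}\le1$, (7) implies
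$$3c_0/4\le c_0/4+\sqrt{8\lambda m\log|\mathcal P|}.$$
Hence $\log|\mathcal P|\ge c/(\lambda L)$.

An estimator with risk $\delta<\epsilon^2/8$ identifies an element of $\mathcal P$ with error probability below $1/2$. The Kullback–Leibler divergence between any two of the sample distributions is at most $2n$. Fano's inequality gives $\frac12\log|\mathcal P|\le2n+\log2\le3n$. ∎

### C.2 Proof of Proposition 11, part 1 (power spectra)

Put $M=\lfloor D/(3L)\rfloor$ and $m=\lfloor L^2/36\rfloor$. Since $D/L\ge L^2$, we have $D/(6L)\le M<d/2$. The coefficients
$$\hat z_k=d^{-1/2}\sum_uz_ue^{2\pi\mathrm iku/d},\qquad1\le k\le M,$$
are independent standard complex Gaussians. The angles $\alpha_k(z)=2\pi e^{-|\hat z_k|^2}$ are therefore independent and uniform. They are also translation invariant. Define
$$K_1(x,y)=\frac1M\sum_{k=1}^M\cos\big(\alpha_k(x)-\alpha_k(y)\big),\qquad K=K_1^{2m}.$$

For fixed $x$, the summands of $K_1(x,z)$ are independent, symmetric and bounded by one. Khintchine's inequality gives
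$$\mathbb E\,K(x,z)\le(2m/M)^m\le\big(L^3/(3D)\big)^m\le e^{-cJ}.$$

Next, $1-K_1(x,y)\le(2\pi^2/M)\sum_k|\hat x_k-\hat y_k|^2$. By (A1),
$$\mathbb E\big|\widehat{(\rho\cdot z')}_k-\hat z_k\big|^2\le\frac4{L^2}+2\Big(\frac{2\pi M}d\Big)^2aw^2\le\frac C{L^2}.$$
Jensen's inequality gives $\mathbb E\,K(z,\sigma\cdot z')\ge(1-C/L^2)^{2m}\ge c_0$ once $L^2\ge2C$. ∎

### C.3 Removing translations

The other two kernels are Hellinger affinities $K(x,y)=\int\sqrt{\mu_x\mu_y}$ between probability densities. Let $\bar K$ be the affinity of the mixtures $\bar\mu_x=d^{-1}\sum_\theta\mu_{\theta\cdot x}$, where $\theta$ ranges over translations. It is translation invariant in each argument. Cauchy–Schwarz and subadditivity of the square root give
$$\frac1d\sum_\theta K(\theta\cdot x,\theta\cdot y)\le\bar K(x,y)\le\frac1d\sum_{\theta,\theta'}K(\theta\cdot x,\theta'\cdot y).$$
The conditions on $\rho$ in (A1) are preserved under conjugation by a fixed translation. It therefore suffices to verify (3) for $K$ with $\sigma$ replaced by an arbitrary such $\rho$. Then $\bar K$ satisfies (3) with the same $c_0$, and with $\lambda$ multiplied by $d$.

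### C.4 Proof of Proposition 11, part 2 (local histograms)

**Step 1: parameters.** Put
$$b=\lfloor w\sqrt J\rfloor,\qquad\omega=\frac L{\sqrt J},\qquad R=\frac{J^2}{DL}=\min\big\{(L^3/D)^{1/5},\sqrt\Lambda\big\}.$$
Since $J\le(DL^2)^{2/5}$, we have $\omega\ge(L^3/D)^{1/5}$. Hence $1\le R\le\min(\omega,\sqrt\Lambda)$. With $s=L/(dw)\le1$, we also have $J^4\le d^4s^2\log(e/s)\le d^4$. Thus
$$d^{1/3}\le(DL)^{1/2}\le J\le d,\qquad2\le b\le d,\qquad\frac b\omega\ge\frac12\sqrt{\frac{dw}L}\ge ce^{\Lambda/2}.\tag{8}$$
We use $\lfloor d/b\rfloor$ spatial windows and $\lfloor R\omega\rfloor$ bins of pixel values. The number of pairs is $M\asymp dR\omega/b\asymp J$.

**Step 2: features.** Let $T(s)=\max(0,1-|2s-1|)$. For $1\le i\le\lfloor d/b\rfloor$ and $u\in\{1,\dots,d\}$, define
$$\phi_i(u)=b^{-1/2}\,T(u/b-i+1).$$
These windows have disjoint supports, are $2b^{-3/2}$-Lipschitz on the cycle, and satisfy $c\le\sum_u\phi_i(u)^2\le1$.

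For $1\le j\le\lfloor R\omega\rfloor$, let $I_j=[1+\frac{j-1}{2\omega},1+\frac j{2\omega}]$ and $p_j=\mathbb P(|z_1|\in I_j)$. Define
$$\psi_j(s)=p_j^{-1/2}\operatorname{sign}(s)\,T\big(2\omega(|s|-1)-j+1\big).$$
The bins lie in $[1,1+R/2]$. Since $1\le R\le\omega$, the Gaussian density varies by a factor at most $e$ on each bin. Hence
$$\mathbb E\psi_j=0,\qquad c\le\mathbb E\psi_j^2\le1,\qquad\mathbb E\psi_j'^2=16\omega^2.$$
Also $p_j\ge c\omega^{-1}e^{-R^2/4}$, so (8) gives $bp_j\ge c$. In particular $|\phi_i(u)\psi_j(s)|\le C_1$ for all $u$ and $s$. Set
$$\Psi_{ij}(x)=\sum_u\phi_i(u)\psi_j(x_u),\qquad K(x,y)=e^{-|\Psi(x)-\Psi(y)|^2/2}.$$
This kernel is the affinity of the distributions $\mathcal N(2\Psi(x),I_M)$.

**Step 3: stability.** The Hermite expansion gives
$$\mathbb E\big(\psi_j(z_u)-\psi_j(z'_u)\big)^2\le2L^{-2}\,\mathbb E\psi_j'^2=32/J.$$
By independence of the pixels, $\mathbb E|\Psi(z)-\Psi(z')|^2\le32M/J$. Similarly, (A1) gives
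$$\mathbb E|\Psi(\rho\cdot z')-\Psi(z')|^2\le R\omega\sum_{u,i}\mathbb E\big(\phi_i(\rho(u))-\phi_i(u)\big)^2\le R\omega\,\frac{8adw^2}{b^3}\le\frac{CM}J.$$
Both bounds are of constant order, so Jensen's inequality yields $\mathbb E\,K(z,\rho\cdot z')\ge c_0$.

**Step 4: separation.** For a standard Gaussian vector $\zeta\in\mathbb R^M$, we have $K(x,z)=\mathbb E_\zeta e^{\mathrm i\langle\zeta,\Psi(z)-\Psi(x)\rangle}$. Thus
$$\mathbb E_zK(x,z)\le\mathbb E_\zeta\big|\mathbb E_ze^{\mathrm i\langle\zeta,\Psi(z)\rangle}\big|.$$
The inner expectation factors over pixels. By oddness and disjointness of supports, the factor for pixel $u$ is
$$1-\sum_{i,j}\mathbb E\big[1-\cos\big(\zeta_{ij}\phi_i(u)\psi_j(z_u)\big)\big].$$
It is nonnegative because $\mathbb P(|z_u|\ge1)<1/2$. Using $1-s\le e^{-s}$, we get
$$\mathbb E_zK(x,z)\le\prod_{i,j}\mathbb E_{\zeta_{ij}}\exp\Big(-\sum_u\mathbb E\big[1-\cos\big(\zeta_{ij}\phi_i(u)\psi_j(z_u)\big)\big]\Big).$$
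The event $1/(2C_1)\le|\zeta_{ij}|\le1/C_1$ has constant probability. On it, the bound $1-\cos s\ge s^2/3$ for $|s|\le1$ shows that the sum over $u$ is at least a positive constant. Each of the $M$ factors is therefore at most $1-c$, and the product is at most $e^{-cJ}$. We conclude by Section C.3. ∎

### C.5 Proof of Proposition 11, part 3 (spatial permutations)

Let $\eta=\sqrt d/L$. For a probability $p$ on $\mathcal S_d$, let $K$ be the affinity of the mixtures
$$\mu_x=\sum_\pi p(\pi)\,\mathcal N(\pi\cdot x,\eta^2I).$$
Two components with means $v,v'$ have affinity $e^{-|v-v'|^2/(8\eta^2)}$. For every $v$, we have $\mathbb E\,e^{-|v-z|^2/(8\eta^2)}\le(2\eta)^d$. Subadditivity of the square root gives
$$\sup_x\mathbb E\,K(x,z)\le\Big(\sum_\pi\sqrt{p(\pi)}\Big)^2(2\eta)^d.\tag{9}$$
Next, $\mu_{\rho\cdot z'}=\sum_\pi p(\pi\rho^{-1})\,\mathcal N(\pi\cdot z',\eta^2I)$ and $\mathbb E|z-z'|^2\le2\eta^2$. Cauchy–Schwarz and Jensen's inequality give
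$$\mathbb E\,K(z,\rho\cdot z')\ge e^{-1/4}\,\mathbb E\sum_\pi\sqrt{p(\pi)\,p(\pi\rho^{-1})}.\tag{10}$$

Take $b=w\sqrt d\le d$ and
$$p(\pi)\propto e^{-\mathcal U(\pi)/b^2},\qquad\mathcal U(\pi)=\sum_u\operatorname{dist}(\pi(u),u)^2,$$
where distances are cyclic. Let $v_u$ be an integer representative of $\pi(u)-u$ of least absolute value. Then $\mathcal U(\pi\rho^{-1})\le\sum_u(v_u-\Delta_u)^2$. By (A1), the mean of this sum is at most $\mathcal U(\pi)+ab^2$. Jensen's inequality now bounds (10) below by $e^{-1/4-a/2}$.

To evaluate (9), we first drop the requirement that $\pi$ be injective, which gives
$$\sum_\pi e^{-\mathcal U(\pi)/(2b^2)}\le\Big(\sum_{v\in\mathbb Z}e^{-v^2/(2b^2)}\Big)^d\le(Cb)^d.$$
Now partition the pixels into intervals with lengths between $\lfloor b\rfloor$ and $2\lfloor b\rfloor$. At least $(\lfloor b\rfloor/e)^d$ permutations preserve all these intervals, and each has $\mathcal U\le4b^2d$. Hence $\sum_\pi e^{-\mathcal U(\pi)/b^2}\ge(cb)^d$.

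It follows that $(\sum_\pi\sqrt{p(\pi)})^2\le(Cb)^d$, so (9) is at most $(Cdw/L)^d$. We conclude by Section C.3. ∎

## D Proofs for Section 3 (Sample Complexity under Local Smoothing)

### D.1 Proof of Theorem 2 (minimax sample complexity)

**Upper bounds.** For $1\le b\le d$, Lemmas 7 and 8 give
$$\log n(S,L)\le C\big(1+\beta L^2+b^2/w^2\big)+\frac{8d}b\,q(\beta).\tag{11}$$

In the smooth range, take $b=wL$ and $\beta=\log(eD/L^3)$. The last term is at most $C(D/L)(L^3/D)=CL^2$, so (11) is $O(J)$.

In the intermediate range, take $b=w\sqrt J$, which is at most $d$ by (8), and $\beta=J/L^2$. The first term of (11) is $O(J)$. For the second we use (2), in two cases.

- If $J=(DL^2)^{2/5}$, it is at most $CDL^2/J^{3/2}=CJ$.
- If $J=(DL)^{1/2}\Lambda^{1/4}$, then $d/J\le\sqrt{dw/L}$, and it is at most $CDL\sqrt\Lambda/J=CJ$.

In the rough range, take $b=\lfloor w\sqrt d\rfloor$ and $\beta=d/L^2$ in (1). The first term is $O(d)$. By (2), for every $\ell\geq1$,
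$$\operatorname{Tr}Y_\beta^\ell\le1+q(\beta)\le Q:=CL/\sqrt d,$$
and we may assume $Q\ge b$.

We have $e^{-8b^2H}=\mathbb E\,U_\pi$, where $\pi$ is the continuous-time walk by adjacent transpositions at time $8b^2$. Also, $\operatorname{Tr}(U_\pi Y^{\otimes d})$ is the product of $\operatorname{Tr}Y^\ell$ over the cycle lengths $\ell$ of $\pi$. Writing $\operatorname{cyc}(\pi)$ for the number of cycles,
$$\operatorname{Tr}\big(e^{-8b^2H}Y_\beta^{\otimes d}\big)\le\mathbb E\,Q^{\operatorname{cyc}(\pi)}\le(Q/b)^d\,\mathbb E\,b^{\operatorname{cyc}(\pi)}.$$
Now apply Lemma 7 with $y_1=\dots=y_b=1/2$ and all other entries zero. For this choice $\operatorname{Tr}Y^\ell\ge b2^{-\ell}$ and $Z(y)=2^b$, so $2^{-d}\,\mathbb E\,b^{\operatorname{cyc}(\pi)}\le2^{8d}$. Altogether,
$$\log n(S,L)\le d\log\frac L{dw}+Cd.$$

**Lower bounds.** We combine Lemma 10 and Proposition 11.

In the smooth range, $\log n(S,L)\ge cJ-\log L-C$. This suffices for large $L_0$, since $J\ge L^2$.

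In the intermediate range, $\log n(S,L)\ge cJ-\log(dL)-C$. This suffices for large $d_0$, since $J\ge d^{1/3}$ and $L\le d^{3/2}$.

In the rough range,
$$\log n(S,L)\ge d\log\frac L{dw}-Cd-\log L,$$
which proves the refined estimate when $L\le e^d$. For any $L\ge dw$, the right side is at least $(d-1)\log(L/(dw))-C'd$. Monotonicity in $L$ and the intermediate bound at $L=dw$ also give $\log n(S,L)\ge cd$. A suitable convex combination of these two bounds yields $\log n(S,L)\ge c'J$. ∎

### D.2 Proof of Proposition 3 (groups)

For the upper bound, apply Lemma 8 with $b=0$ and $\beta=d/L^2$. The trace is at most $(1+q(\beta))^d\le(CL/\sqrt d)^d$.

For the lower bound, use the kernel of Section C.5 with $p$ uniform on $G$. For $\rho\in G$ the sum in (10) equals one, so $c_0=e^{-1/4}$. By (9) we may take $\lambda=|G|(2\sqrt d/L)^d$. Lemma 10 and the bound $\log L\le d$ complete the proof. ∎
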